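\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\topp}{\operatorname{top}_p}
\newcommand{\Hoff}{HMM$_{\mathit{off}}$}
\newcommand{\Hon}{HMM$_{\mathit{on}}$}

\begin{document}

\begin{frontmatter}

\title{Covering the Future: A Short Proof of the Top-$p$ Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prediction in a Hidden Markov Model can be made sparse by keeping only the most probable transitions, or the most probable states, up to a total probability of $p$.
Marwitz, M\"oller, Bender, and Gehrke show that both methods stay within total variation distance $\frac{1-p}{\gamma}$ of the exact state distribution at all times, where $\gamma$ is the minimal mixing rate.
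We give a short proof of this theorem directly from the definitions.
Both methods satisfy the same entrywise inequality, which lets us maintain one vector lying above both the exact and the approximate distribution.
In each time step, truncation adds mass $1-p$ to this vector and mixing removes at least as much.
The proof needs no contraction theorem, no auxiliary process, and no one-step distance estimate.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Advancing a Hidden Markov Model (HMM) in time means summing over all of its states, however improbable they are.
Marwitz et al.~\cite{marwitz} therefore keep only the \emph{top-$p$} events, either once in the transition model (\Hoff) or in the state distribution after every step (\Hon).
Their main theorem says that the resulting error never exceeds $\frac{1-p}{\gamma}$, where $\gamma$ measures how quickly the model forgets its state.

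A weather forecast shows the idea of our proof.
Draw the exact and the truncated forecast as two bar charts, and draw a third chart that is at least as high as both everywhere.
We call it a \emph{cover}.
If its bars sum to little more than one, the two forecasts must be close.
We move the cover to the next day with the exact model, lower it where mixing has made room, and raise it where truncation requires.
Once its bars sum to $1+\frac{1-p}{\gamma}$, the lowering pays for the raising.

\paragraph{Contribution}
We reprove the error bound of Marwitz et al.~\cite[Theorem~4.10]{marwitz} with the same hypotheses and the same constant.
The proof consists of
(i) an entrywise inequality that holds for \Hoff{} and \Hon{} alike, and
(ii) an explicit update of the cover.
The same proof also bounds the error of the two methods combined.
Our contribution is the shorter argument; the principle that mixing offsets a per-step error is classical.

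\paragraph{Related Work}
Holtzman et al.~\cite{holtzman} introduce top-$p$ truncation for text generation.
Boyen and Koller~\cite{boyen} bound the Kullback--Leibler error of approximate inference through $\gamma$, and Marwitz et al.~\cite{marwitz} adapt their decomposition of a transition to total variation.
The resulting contraction by $1-\gamma$ goes back to Dobrushin~\cite{dobrushin}.
Seneta~\cite{seneta}, Mitrophanov~\cite{mitrophanov}, and Rudolf and Schweizer~\cite{rudolf} derive perturbation bounds for Markov chains from such contraction.
In particular, the bound for \Hoff{} follows from~\cite[Corollary~3.2]{rudolf} once the error of one truncation is known.
The shortest earlier argument we know combines contraction with the triangle inequality, as Johndrow and Mattingly~\cite[Proposition~3]{johndrow} do for stationary distributions.
Rudolf et al.~\cite[Theorem~19.2.1]{survey} give a proof by optimal couplings.

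We borrow three familiar ideas.
Covers reflect the fact that total variation is the sum of the entrywise maxima minus one, see Makur and Singh~\cite[Equation~(6)]{makur}.
Reducing to pairs of states is standard in proofs of Dobrushin's inequality, see Gaubert and Qu~\cite{gaubert} for a general treatment.
Finally, our entrywise inequality for a truncated distribution is the envelope condition of rejection sampling.

\paragraph{Structure}
We first recall HMMs and then the two top-$p$ methods.
Afterward, we prove the error bound.
We end by comparing the proof with earlier ones and checking that the bound is tight.

\section{Hidden Markov Models and Their Mixing Rate}

This section fixes the model and the notation.
Vectors are indexed by a finite set $S$ of states.
Inequalities, minima, and absolute values are taken entry by entry.
The \emph{mass} of a vector $x$ is $m(x)=\sum_i x_i$, so a distribution is a non-negative vector of mass one.

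\begin{definition}[Hidden Markov Model~\cite{rabiner}]
An \emph{HMM} over $S$ is given by a prior distribution $P^0$, a transition matrix $T$, and a distribution over observations for each state.
Column $T_j$ of $T$ is the distribution of the successor of state $j$.
The \emph{state distributions} are defined by $P^{k+1}=TP^k$.
\end{definition}

As in the theorem of Marwitz et al., state distributions are not conditioned on observations, so the observation model plays no further role.
Since its columns are distributions, $T$ preserves mass: $m(Tx)=m(x)$.

\begin{definition}[Minimal Mixing Rate~\cite{boyen}]\label{def:gamma}
The \emph{minimal mixing rate} of the HMM is
\begin{equation}
    \gamma=\min_{i,j\in S} m\bigl(\min\{T_i,T_j\}\bigr)\in[0,1].
\end{equation}
\end{definition}

\begin{example}\label{ex:weather}
Let the states be sunny and rainy, in this order, with $P^0=T_1=(0.9,0.1)$ and $T_2=(0.4,0.6)$.
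Then $\min\{T_1,T_2\}=(0.4,0.1)$ and $\gamma=0.5$.
\end{example}

\section{Prediction in Top-$p$ Hidden Markov Models}

We fix $p\in(0,1]$ and define truncation first for one distribution and then for a whole model.

\begin{definition}[Top-$p$ Distribution~\cite{holtzman,marwitz}]
For a distribution $P$, collect states in a set $Y$ in order of decreasing probability, breaking ties arbitrarily, until $P(Y)\ge p$.
The distribution $\topp(P)$ has entry $P(i)/P(Y)$ for $i\in Y$ and entry $0$ otherwise.
\end{definition}

\begin{definition}[\Hoff{} and \Hon~\cite{marwitz}]
Let $\widetilde T$ be the matrix with columns $\topp(T_j)$.
Both methods start from $Q^0=\topp(P^0)$ and continue with
\begin{equation}
    Q^{k+1}=
    \begin{cases}
        \widetilde T Q^k & \text{for \Hoff},\\
        \topp(TQ^k) & \text{for \Hon}.
    \end{cases}
\end{equation}
\end{definition}

\begin{example}\label{ex:truncated}
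For $p=0.9$ in Example~\ref{ex:weather}, both methods predict sun forever: $Q^k=(1,0)$ for all $k$.
\end{example}

\section{Bounding the Approximation Error}

We compare $Q^k$ with $P^k$ in the following distance.

\begin{definition}[Total Variation]
For distributions $P$ and $Q$ over $S$, let
\begin{equation}
    \delta(P,Q)=\tfrac12\, m\bigl(|P-Q|\bigr).
\end{equation}
\end{definition}

\subsection{Domination in a Single Time Step}

All we need to know about truncation is that it enlarges no probability by more than a factor of $1/p$.

\begin{lemma}[Domination]\label{lem:domination}
Both \Hoff{} and \Hon{} satisfy
\begin{equation}\label{eq:domination}
    p\,Q^0\le P^0
    \qquad\text{and}\qquad
    p\,Q^{k+1}\le TQ^k \quad\text{for all } k\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Since $P(Y)\ge p$, every distribution $P$ satisfies $p\cdot\topp(P)\le P$.
Apply this to $P^0$, to $TQ^k$ for \Hon, and to the columns of $T$ for \Hoff, where it gives $p\,\widetilde T\le T$.
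\end{proof}

\subsection{Overall Approximation Error}

From here on, the two methods need not be distinguished.
We say that a vector $w$ \emph{covers} time step $k$ if $w\ge P^k$ and $w\ge Q^k$.

\begin{theorem}[Error Bound, Marwitz et al.~\cite{marwitz}]\label{thm:main}
Let an HMM have minimal mixing rate $\gamma>0$.
For both \Hoff{} and \Hon{} and every $k\ge0$,
\begin{equation}
    \delta(P^k,Q^k)\le\frac{1-p}{\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
For $p=1$ we have $Q^k=P^k$, so let $r=\frac{1-p}{\gamma}>0$.
We show that every time step has a cover $w$ of mass at most $1+r$.
This suffices, because $|P^k-Q^k|\le(w-P^k)+(w-Q^k)$ and the right side has mass at most $2r$.
For $k=0$, the vector $P^0+(1-p)Q^0$ is such a cover by~\eqref{eq:domination} and $\gamma\le1$.

Given such a cover $w$ of step $k$, raise any entry until its mass is exactly $1+r$.
Then $u=w-P^k$ and $v=w-Q^k$ are non-negative and have mass $r$.
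By Definition~\ref{def:gamma}, the vector
\begin{equation}\label{eq:common}
    c=\frac1r\sum_{i,j}u_i\,v_j\min\{T_i,T_j\}
\end{equation}
has mass at least $\gamma r=1-p$.
Replacing the minimum by $T_i$ gives $c\le Tu$, and replacing it by $T_j$ gives $c\le Tv$.
Hence, using~\eqref{eq:domination},
\begin{equation}
    Tw-c\ge TP^k=P^{k+1}
    \qquad\text{and}\qquad
    Tw-c\ge TQ^k\ge p\,Q^{k+1}.
\end{equation}
So $Tw-c+(1-p)Q^{k+1}$ covers step $k+1$, and its mass is at most $m(w)$.
\end{proof}

For $\gamma=0$, the expression $\frac{1-p}{\gamma}$ gives no bound, so no case is lost.
We follow one step of the proof in the running example.

\begin{example}
In Example~\ref{ex:truncated}, we have $r=0.2$.
The first cover is $(1,0.1)$, which we raise to $w=(1,0.2)$.
Then $u=(0.1,0.1)$, $v=(0,0.2)$, and $c=(0.08,0.07)$.
The next cover is $(0.98,0.22)-(0.08,0.07)+(0.1,0)=(1,0.15)$.
It lies above $P^1=(0.85,0.15)$ and $Q^1=(1,0)$.
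\end{example}

\section{Evaluation}

The proof is complete at this point.
We now examine what it saves and how far it reaches.

\paragraph{Comparison with Earlier Proofs}
Marwitz et al.\ reach the bound through five auxiliary theorems and a lemma quoted from Boyen and Koller, which factors a transition through an additional state.
The coupling proof~\cite{survey} needs the existence of optimal couplings and a Markov chain on pairs of states.
The closest competitor is the contraction argument.
It takes two lines when its ingredients are quoted, but from the definitions it requires
\begin{enumerate}
    \item the estimate $\delta(P,\topp(P))\le1-p$,
    \item a convexity argument carrying this estimate from the columns of $\widetilde T$ to $\widetilde TQ^k$,
    \item the conversion of the overlap $\gamma$ into the distance bound $\delta(T_i,T_j)\le1-\gamma$,
    \item Dobrushin's inequality $\delta(TP,TQ)\le(1-\gamma)\,\delta(P,Q)$, proved either by a dual description of $\delta$ or by splitting $P-Q$ into positive and negative parts and averaging over pairs of states, and
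    \item an induction using the triangle inequality.
\end{enumerate}
Lemma~\ref{lem:domination}, which is read off the definition, replaces the first two items.
The third is unnecessary, because~\eqref{eq:common} uses $\gamma$ exactly as it is defined.
Of the fourth, only the average over pairs remains, since the cover already supplies non-negative vectors $u$ and $v$ of known mass.
We keep the induction, but $\delta$ enters only once, when the cover is turned into the bound.

\paragraph{Combination of Both Methods}
Marwitz et al.\ also test the recursion $Q^{k+1}=\topp(\widetilde TQ^k)$ with $Q^0=\topp(P^0)$, without stating a bound for it.
Here $p^2Q^0\le P^0$ and $p^2Q^{k+1}\le p\,\widetilde TQ^k\le TQ^k$.
Our proof applies to any sequence of distributions satisfying~\eqref{eq:domination}.
With $p^2$ in place of $p$, it gives $\delta(P^k,Q^k)\le\frac{1-p^2}{\gamma}$.

\paragraph{Tightness}
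As for general perturbations~\cite[Section~4]{johndrow}, two states show that the constant cannot be lowered.
For $\frac12<p<1$ and $1-p\le\gamma\le1$, take
\begin{equation}
    P^0=T_1=(p,\,1-p)
    \qquad\text{and}\qquad
    T_2=(p+\gamma-1,\,2-p-\gamma).
\end{equation}
The minimal mixing rate is $(p+\gamma-1)+(1-p)=\gamma$, and both \Hoff{} and \Hon{} give $Q^k=(1,0)$.
The error is therefore the second entry $x_k$ of $P^k$.
It satisfies $x_{k+1}=1-p+(1-\gamma)x_k$ and thus converges to $\frac{1-p}{\gamma}$.

\section{Conclusion}

Truncating transitions and truncating states obey the same inequality $p\,Q^{k+1}\le TQ^k$.
This inequality lets one vector of mass at most $1+\frac{1-p}{\gamma}$ be carried through time above both the exact and the approximate distribution.
The full error bound of Marwitz et al.\ follows, using nothing beyond entrywise comparisons and finite sums.

\begin{thebibliography}{99}

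\bibitem{marwitz}
F.~A. Marwitz, R.~M\"oller, M.~Bender, M.~Gehrke, Denoising the future: Top-$p$ distributions for moving through time, arXiv:2506.07578, extended version.

\bibitem{holtzman}
A.~Holtzman, J.~Buys, L.~Du, M.~Forbes, Y.~Choi, The curious case of neural text degeneration, in: International Conference on Learning Representations, 2020.

\bibitem{boyen}
X.~Boyen, D.~Koller, Tractable inference for complex stochastic processes, in: Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence, 1998, pp.~33--42.

\bibitem{dobrushin}
R.~L. Dobrushin, Central limit theorem for nonstationary Markov chains.~I, Theory of Probability and Its Applications 1 (1956) 65--80.

\bibitem{seneta}
E.~Seneta, Perturbation of the stationary distribution measured by ergodicity coefficients, Advances in Applied Probability 20 (1988) 228--230.

\bibitem{mitrophanov}
A.~Yu. Mitrophanov, Sensitivity and convergence of uniformly ergodic Markov chains, Journal of Applied Probability 42 (2005) 1003--1014.

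\bibitem{rudolf}
D.~Rudolf, N.~Schweizer, Perturbation theory for Markov chains via Wasserstein distance, Bernoulli 24 (2018) 2610--2639. Numbering as in arXiv:1503.04123.

\bibitem{johndrow}
J.~E. Johndrow, J.~C. Mattingly, Coupling and decoupling to bound an approximating Markov chain, arXiv:1706.02040 (2017).

\bibitem{survey}
D.~Rudolf, A.~Smith, M.~Quiroz, Perturbations of Markov chains, arXiv:2404.10251 (2024).

\bibitem{makur}
A.~Makur, J.~Singh, Doeblin coefficients and related measures, arXiv:2309.08475 (2023).

\bibitem{gaubert}
S.~Gaubert, Z.~Qu, Dobrushin's ergodicity coefficient for Markov operators on cones, arXiv:1307.4649 (2013).

\bibitem{rabiner}
L.~R. Rabiner, A tutorial on hidden Markov models and selected applications in speech recognition, Proceedings of the IEEE 77 (1989) 257--286.

\end{thebibliography}

\end{document}
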